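# The Limits of Finite Branch-and-Bound for Concave and Analytic Objectives over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shectman and Sahinidis showed that rectangular branch-and-bound can minimize a separable concave function over a polytope exactly in finitely many iterations, and asked how far this extends. Call an objective *finitely solvable* if, over every polytope and after adding any linear function, some finite tree closes the gap exactly, with bounds given by convex envelopes over the partition elements. For rectangular partitions we determine all finitely solvable objectives that are concave or real analytic. A concave function qualifies if and only if it satisfies a secant inequality. For Lipschitz functions this says that its superdifferentials and its contact sets with supporting hyperplanes are products of intervals. An analytic function qualifies if and only if it is one bilinear term plus an affine function, or finitely many cuts across one axis divide it into convex pieces and concave pieces of that kind. We then allow branching on a fixed finite list of auxiliary functions, continuous and smooth on a dense open set. An analytic objective whose Hessian is somewhere indefinite can be made finitely solvable in this way if and only if its graph lies on a quadric $\lambda_1\lambda_4=\lambda_2\lambda_3$ with independent affine forms $\lambda_i$. Otherwise, for every list, some instance with a unique nondegenerate minimizer needs $\Omega(\log\log 1/\varepsilon)$ partition elements at tolerance $\varepsilon$.

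**Key words:** Global optimization, concave programming, branch-and-bound, finite termination, lower bounds.

## 1. Introduction

We study the family of problems

$$\text{(P):}\qquad v=\min\{F(x):x\in D\},\qquad F(x)=f(x)+c\cdot x .$$

The box $C=\prod_{j=1}^n[l_j,u_j]$, with $l_j<u_j$, and the function $f:C\to R$ are fixed. An *instance* consists of a nonempty polytope $D\subseteq C$ and a vector $c\in R^n$. Linear variables are coordinates on which $f$ does not depend. Throughout, $f$ is either concave, possibly with jumps on the boundary of $C$, or real analytic on a connected neighborhood of $C$.

Rectangular branch-and-bound with convex envelopes goes back to Falk and Soland [8]. It was carried over to factorable and bilinear programs in [12] and [1]. For separable concave $f$, Soland [17] gave a finite variant with weakened bounds. Shectman and Sahinidis [15] kept the stronger bounds and obtained finiteness by partitioning exhaustively and cutting through global minimizers. They ended by asking to what degree this extends to general nonlinear programs.

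Other finite methods are known for concave minimization [3, 11], for problems with extreme point solutions [2], and for quadratic programs [5]. These works supply sufficient conditions. Studies of the cluster problem [7, 18] count the boxes left by particular subdivision schemes, and lower bounds valid for all trees are known in integer programming [6]. We know of no earlier characterization of the objectives that admit finite exact trees.

We give three, all for bounds obtained from convex underestimators valid on an entire partition element.

1. **Concave objectives, rectangular partitions (Theorem 1).** A secant inequality is necessary and sufficient, and one algorithm is finite whenever it holds. The class contains the sum of any separable concave function and any continuously differentiable strictly concave function. It excludes $-(x_1-x_2)^2$ and $\min\{x_1,x_2\}$ on $[0,1]^2$.
2. **Analytic saddles, auxiliary branching functions (Theorem 2).** If the Hessian is somewhere indefinite, finiteness can be achieved exactly when the graph lies on a doubly ruled quadric of rank four. It can be achieved for $x_1x_2$, $x_1/x_2$ and $x_1x_2/x_3$. It cannot for $x_1^2x_2$, $x_1x_2+x_3x_4$ or $x_1^2-x_2^2-x_3^2$.
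3. **Analytic objectives, rectangular partitions (Theorem 3).** Apart from a single bilinear term, the only possibility is a stack of parallel slabs on each of which $f$ is convex, or concave as in Theorem 1.

Thus adding one convex square to a separable concave program can destroy finiteness for every branching rule and every admissible list of auxiliary functions. Outside the concave case, our positive results assert the existence of a finite tree and do not supply a rule for finding it.

Section 2 fixes the model. Sections 3, 4 and 5 prove the three theorems, and Section 6 relates them to existing algorithms.

## 2. Branch-and-Bound Model

### 2.1. Branching

A *branching system* is a continuous map $w=(w_1,\dots,w_M):C\to R^M$ that is $C^\infty$ on a dense open subset of $C$ and has $w_j(x)=x_j$ for $j\le n$. The remaining components are *auxiliary functions*, such as the intermediate expressions of a factorable reformulation. The system may depend on $f$ but not on the instance. Branching is *rectangular* if $M=n$.

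A *cell* is a set $Q=\{x\in C:w(x)\in B\}$, where $B\subset R^M$ is a closed box. A *tree* starts from a full-dimensional box $W\supseteq w(C)$ and repeatedly splits a box along a hyperplane on which one coordinate is constant. Each node represents the cell of its box.

### 2.2. Bounding

For $x\in\operatorname{conv}Q$, the convex envelope is

$$\operatorname{env}_QF(x)=\inf\Big\{\sum_i\mu_iF(z_i):z_i\in Q,\ \mu_i\ge0,\ \sum_i\mu_i=1,\ \sum_i\mu_iz_i=x\Big\}.$$

The bound $\beta(Q)$ is its infimum over $D\cap\operatorname{conv}Q$, with $\inf\emptyset=+\infty$. No convex underestimator valid on $Q$ gives a better bound. Envelopes do not decrease when $Q$ shrinks, and they commute with the addition of affine functions.

### 2.3. Trees and Certificates

A tree is *exact* if every leaf has $\beta\ge v$. We call $f$ *finitely solvable with $w$* if every instance has a finite exact tree.

Our negative results concern a weaker object. An *$\varepsilon$-certificate* is a family of cells such that every $x\in D$ lies in a member $Q$ with $\operatorname{env}_QF(x)\ge v-\varepsilon$. Let $N(\varepsilon)$ be the least size of such a family.

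The leaves of a tree that terminates with tolerance $\varepsilon$ form an $\varepsilon$-certificate. Bound tightening is covered as well. A bound change that removes only infeasible points, or points at which a valid convex underestimator is at least $v-\varepsilon$, contributes the removed slab as one more cell.

**LEMMA 1.** *Suppose that for every $a\in D$ and $\sigma\in\{\pm1\}^M$ there is $\delta>0$ such that the cell*

$$Q(a,\sigma,\delta)=\{x\in C:0\le\sigma_k(w_k(x)-w_k(a))\le\delta\ \text{ for all }k\}$$

*has $\beta\ge v$. Then the instance has a finite exact tree.*

*Proof.* For $z\in W$, consider the $2^M$ cubes of side $\delta$ with a corner at $z$. For small $\delta$ all their cells have $\beta\ge v$. If $z\in w(D)$, this is the hypothesis. Otherwise the cells are empty, or lie in a small cube around a point outside $D$, so $\beta=+\infty$.

These cubes cover a neighborhood of $z$, so by compactness finitely many such cubes cover $W$. Split $W$ along the hyperplanes of all their facets. Each resulting box lies in one of the cubes. □

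## 3. Finiteness for Concave Objectives

In this section $f$ is concave, and branching is rectangular except in Example 1. The unit vectors are $e_1,\dots,e_n$.

**CONDITION 1.** For all $a,b\in C$ there is $t\in(0,1]$ such that

$$f(b)-f(a)\le\frac1t\sum_{j=1}^n\big[f(a+t(b_j-a_j)e_j)-f(a)\big].\tag{1}$$

By concavity, the right side does not decrease as $t$ decreases. Hence Condition 1 is preserved under sums. Separable functions satisfy (1) with $t=1$ and equality. In particular, $f$ satisfies the condition if and only if $F$ does.

**LEMMA 2.** *Assume Condition 1, and let $a\in D$. There are $\delta>0$ and a function*

$$m(x)=F(a)+\sum_j\big[s_j^+(x_j-a_j)_++s_j^-(a_j-x_j)_+\big]$$

*such that (i) $m(x)\le F(x)$ for $x\in C$ with $\|x-a\|_1\le\delta$; (ii) $m\ge v$ on $D$; and (iii) $s_j^++s_j^-\le0$ whenever $l_j<a_j<u_j$.*

*Proof.* For small $\delta$, put $s_j^\pm=[F(a\pm\delta e_j)-F(a)]/\delta$. If $\pm e_j$ points out of $C$ at $a$, put $s_j^\pm=0$. Concavity gives (iii). It also gives (i), since $x$ is a convex combination of $a$ and the points $a+\operatorname{sgn}(x_j-a_j)\delta e_j$, the latter having weights $|x_j-a_j|/\delta$.

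The orthants at $a$ cut $D$ into finitely many polytopes, and $m$ is affine on each. Let $b$ be a vertex of one of them. By (1) and the monotonicity of secant slopes, $m(b)\ge F(b)\ge v$ for all small $\delta$. There are finitely many such vertices, so (ii) follows. □

Write $D=\{x:A_ix\le b_i\text{ for all }i\}$ with nonzero rows $A_i$. For a box $B$, let $\Phi(B)$ be the set of points of $D$ that lie on every constraint hyperplane meeting $B$. It is empty or a face of $D$.

**ALGORITHM 1.** Start with the list $\{C\}$ and $U=+\infty$. Repeat the following steps.

* **Step 1.** *Select* a box $B$ in the list with least bound. If $\beta(B)\ge U$, stop. Otherwise remove $B$ from the list.
* **Step 2.** If $\Phi(B)\ne\emptyset$, find a vertex $z$ of $\Phi(B)$ and set $U\leftarrow\min\{U,F(z)\}$. *Cut* $B$ along every hyperplane $x_j=z_j$ that meets its interior.
* **Step 3.** *Bisect* a longest edge of each resulting box, and add the pieces to the list.

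The bound $\beta(B)$ is a linear program in the weights of the vertices of $B$. For separable $f$ it equals the usual secant bound.

**THEOREM 1.** *For concave $f:C\to R$, the following are equivalent.*

*(a) Condition 1 holds.*

*(b) Algorithm 1 stops, with $U=v$, on every instance.*

*(c) $f$ is finitely solvable with rectangular branching.*

*(d) Every instance in which $D$ is a segment has a finite $0$-certificate of boxes.*

*Proof.* (a)⇒(b). The list always covers $C$, so every selected box has $\beta\le v$. Hence $U=v$ at termination.

Suppose the run is infinite. It then processes an infinite nested sequence of boxes $B_q$. By Step 3 they shrink to a point $a$. Each of them meets $D$, so $a\in D$. Take $m$ from Lemma 2. By (i) and the continuity of $m$, we have $\liminf\beta(B_q)\ge F(a)$. Thus $F(a)=v$.

For large $q$, the constraint hyperplanes meeting $B_q$ are exactly those through $a$. Then $\Phi(B_q)$ is the face $\Phi$ that contains $a$ in its relative interior. A concave function minimized at a relative interior point is constant, so $F=v$ on $\Phi$. Step 2 therefore sets $U=v$.

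Let $J$ be the set of coordinates that vary on $\Phi$. For $j\notin J$ we have $z_j=a_j$, so all later boxes of the sequence lie on one side of $x_j=a_j$. Choose $d$ with $a\pm d\in\Phi$ and with support exactly $J$. By (ii),

$$0\le m(a+d)+m(a-d)-2m(a)=\sum_{j\in J}|d_j|(s_j^++s_j^-).$$

By (iii), $s_j^++s_j^-=0$ for every $j\in J$. Hence, for large $q$, the function $m$ is an affine underestimator of $F$ on $B_q$. By (ii), $\beta(B_q)\ge v=U$, and the algorithm stops when it selects $B_q$. This is a contradiction.

(b)⇒(c)⇒(d). The final list is the set of leaves of an exact tree, and these form a $0$-certificate.

(d)⇒(a). Let $a\ne b$ and $d=b-a$. Take $D=[a,b]$ and choose $c$ so that $F(a)=F(b)$. By concavity this common value is $v$. In a finite certificate, one box $Q$ certifies a sequence of points $a+sd$ with $s\downarrow0$. Let $a+td$ be the first of them. Then $Q$ contains $a$ and every $a+td_je_j$. For a member of the sequence with $s\le t/n$,

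$$v\le\operatorname{env}_QF(a+sd)\le F(a)+\frac st\sum_j[F(a+td_je_j)-F(a)].$$

The sum is therefore at least $0=F(b)-F(a)$, which gives (1). □

Condition 1 has a geometric form that is symmetric in points and slopes. Define the superdifferentials and contact sets

$$\partial f(a)=\{\xi:f(x)\le f(a)+\xi\cdot(x-a)\ \ \forall x\in C\},\qquad \Gamma(\xi)=\{a\in C:\xi\in\partial f(a)\}.$$

**PROPOSITION 1.** *A Lipschitz concave $f$ satisfies Condition 1 if and only if every $\partial f(a)$ and every $\Gamma(\xi)$ is a product of intervals.*

*Proof.* A Lipschitz concave $f$ extends to a finite concave function on $R^n$. Hence $f'(a;d)=\min\{\xi\cdot d:\xi\in\partial f(a)\}$ for $d\in C-a$ [13, Theorem 23.4].

Assume Condition 1. Apply (1) with $b=a+\tau d$ and let $\tau\downarrow0$. This gives $f'(a;d)\le\sum_jf'(a;d_je_j)$, and the reverse inequality follows from concavity. So $\xi\in\partial f(a)$ if and only if $\xi_jd_j\ge f'(a;d_je_j)$ for all $j$ and all $d\in C-a$. These inequalities define a product.

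Now let $a,b\in\Gamma(\xi)$, and apply (1) to $f(x)-\xi\cdot x$. The left side is zero and no term on the right is positive, so $a+t(b_j-a_j)e_j\in\Gamma(\xi)$. Take the point of $\Gamma(\xi)$ furthest along the segment from $a$ to $a+(b_j-a_j)e_j$. Applying the same argument to that point shows that it is the endpoint. Thus $\Gamma(\xi)$ is closed under exchanging coordinates, and is a product.

Conversely, assume the product property, and put $d=b-a$. Then $f'(a;d)=\sum_jf'(a;d_je_j)$. If $f(b)-f(a)<f'(a;d)$, then (1) holds for small $t$. Otherwise $f(b)-f(a)=\xi\cdot d$ for some $\xi\in\partial f(a)$. Then $a$, $b$ and all the points $a+d_je_j$ lie in $\Gamma(\xi)$, and (1) holds with equality. □

For continuously differentiable $f$ the superdifferentials are always products. So every continuously differentiable strictly concave function satisfies Condition 1. A concave quadratic satisfies it exactly when the kernel of its Hessian is spanned by coordinate vectors.

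A linear auxiliary function makes $-(x_1-x_2)^2$ separable. Some concave functions cannot be repaired by any auxiliary functions.

**EXAMPLE 1.** The function $f(x)=-\|x\|_2$ on $[-1,1]^2$ is not finitely solvable with any branching system.

Suppose it were. For each unit vector $d>0$, take $D=[0,d]$ and $F(x)=d\cdot x-\|x\|_2$, so that $v=0$. Some cell $Q_d$ certifies a sequence of points $sd\to0$. Along a subsequence, the sign pattern of $w(sd)-w(0)$ in $\{-,0,+\}^M$ is constant. By continuity, $Q_d$ contains $0$ and all points near $0$ with this pattern.

There are finitely many patterns, so three directions $d',d,d''$ share one, with $d$ strictly between the others. Then $Q_d$ contains positive multiples of $d'$ and $d''$, at which $F<0$. For small $s$, the point $sd$ is a convex combination of these two points and $0$ with positive weights. Hence $\operatorname{env}_{Q_d}F(sd)<0$, a contradiction.

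## 4. Lower Bounds and Finiteness for Saddle Objectives

From now on $f$ is analytic, with Hessian $H$. Put

$$r_a(x)=f(x)-f(a)-\nabla f(a)\cdot(x-a),\qquad q_a(d)=d^TH(a)d.$$

An instance is *regular* if $D$ is an $n$-simplex and the global minimizer is unique and satisfies strict complementarity and the second-order sufficient condition.

### 4.1. Lower Bounds

The first lemma applies when every cell containing a piece of a convex direction also contains points below the tangent plane.

**LEMMA 3.** *Let $n\ge2$, let $w$ be smooth near $a\in\operatorname{int}C$, and let $q_a(d)>0$. Suppose that each $w_k$ is either constant near $a$ or has $\nabla w_k(a)\cdot d\ne0$, with sign $\sigma_k$. Suppose there are $p\in\{2,3\}$, $\kappa>0$ and a smooth map $\gamma$ with $\gamma(x,0)=x$ such that, for $x$ near $a$, small $\tau\ge0$ and every nonconstant $w_k$,*

$$\sigma_k[w_k(\gamma(x,\tau))-w_k(x)]\ge0,\qquad r_x(\gamma(x,\tau))\le-\kappa\tau^p.\tag{2}$$

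*Then there are an instance on a segment and a regular instance on which $N(\varepsilon)=\Omega(\log1/\varepsilon)$ if $p=2$, and $N(\varepsilon)=\Omega(\log\log1/\varepsilon)$ if $p=3$.*

*Proof.* We work near $a$ and ignore the $w_k$ that are constant there. Constants $K,K_1,\dots$ do not depend on $\varepsilon$ or on the certificate.

Let $E=\{a+td:|t|\le T\}$. Choose $T\le1$ and $\mu>0$ so small that $r_a(a+td)\ge\mu t^2$ and $\sigma_k\nabla w_k\cdot d\ge\mu$ on $E$. Take $D=E$ and $F=r_a$, up to a constant, so that $v=0$.

Each cell meets $E$ in a closed interval, since every $w_k$ is monotone along $E$. The endpoints for an $\varepsilon$-certificate of size $N$ divide $[0,T]$ into at most $2N+1$ intervals. Let $[t,t+\Delta]$ be one of them, and put $x=a+td$. For a small constant $\eta>0$ and for $0<s\le s_0<1/2$, define

$$y=x+s\Delta d,\qquad z=\gamma(x,\eta\Delta),\qquad z'=x+\frac{s}{1-s}\big(\Delta d-(z-x)\big).$$

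Then $y=sz+(1-s)z'$.

Let $Q$ be a cell that certifies $y$. It contains $x$ and $x+\Delta d$. It therefore contains every nearby point $u$ with

$$0\le\sigma_k[w_k(u)-w_k(x)]\le\mu\Delta\quad\text{for all }k.$$

The point $z$ satisfies these inequalities by (2), because $\|z-x\|=O(\eta\Delta)$. The vector $z'-x$ has length $O(s\Delta)$ and is a positive multiple of $d+O(\eta)$. So $z'$ satisfies them too, once $T$, $\eta$ and $s_0$ are small enough.

Put $\rho=s\Delta$ and $\kappa_1=\kappa\eta^p$. Then

$$\operatorname{env}_Qr_x(y)\le s\,r_x(z)+(1-s)\,r_x(z')\le-\kappa_1\rho\Delta^{p-1}+K\rho^2 .$$

The function $r_a-r_x$ is affine. Its value at $y$ is $r_a(x)+\rho\nabla r_a(x)\cdot d$, which is at most $K(t^2+t\rho)$ after enlarging $K$. Since $Q$ certifies $y$,

$$\kappa_1\rho\Delta^{p-1}\le\varepsilon+K(\rho^2+t\rho+t^2).$$

Choose $s=\theta\Delta^{p-2}$, where $\theta=\min\{s_0,\kappa_1/(2K)\}$. Then $\rho=\theta\Delta^{p-1}$, so the left side is at least $2K\rho^2$. It follows that $\rho=O(t+\sqrt\varepsilon)$, that is,

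$$\Delta^{p-1}\le K_1(t+\sqrt\varepsilon).$$

For $\varepsilon\le1$, consecutive division points $t_i$ therefore satisfy

$$t_{i+1}+\sqrt\varepsilon\le K_2(t_i+\sqrt\varepsilon)^{1/(p-1)},\qquad t_0=0,$$

with $K_2\ge2$. If $p=2$, this gives $T\le K_2^{2N+1}\sqrt\varepsilon$. If $p=3$, it gives $T\le K_2^2(\sqrt\varepsilon)^{2^{-(2N+1)}}$. These are the claimed bounds.

For a regular instance, let $D\subset C$ be a simplex with edge $E$. Let $\ell$ be the affine function that is $0$ on $E$ and $1$ at the other vertices. Put $F=r_a+K_3\ell$. Every $x\in D$ is within distance $\ell(x)\operatorname{diam}D$ of $E$. For large $K_3$, therefore, $F(x)\ge\mu'\|x-a\|^2$ on $D$ for some $\mu'>0$.

So $a$ is the unique minimizer. The multipliers of the active barycentric constraints equal $K_3$, and $q_a(d)>0$, so the instance is regular. As $\ell=0$ on $E$, every certificate for $D$ is a certificate for $E$. □

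**LEMMA 4.** *Let $H$ be indefinite on a nonempty open set $U_0\subset C$, and let $w$ be a branching system. Either Lemma 3 applies with $p=2$, or there are indices $i,j$ and a nonempty open set $U\subseteq U_0$ on which $\nabla w_i,\nabla w_j$ are independent and*

$$q_x(d)=h(x)\,(\nabla w_i(x)\cdot d)\,(\nabla w_j(x)\cdot d),\qquad h(x)\ne0.\tag{3}$$

*In the latter case, either Lemma 3 applies with $p=3$, or the level sets of $w_i$ and $w_j$ in $U$ are locally hyperplanes on which $f$ is affine.*

*Proof.* Shrink $U_0$ so that $w$ is smooth and each $w_k$ is constant or has nowhere vanishing gradient. Discard the constant ones. Shrink again so that any two gradients are parallel everywhere or nowhere.

At $a\in U_0$, the hyperplanes $\nabla w_k(a)^\perp$ divide $R^n$ into open chambers. Suppose some chamber contains $d$ and $u$ with $q_a(d)>0>q_a(u)$. Then (2) holds with $\gamma(x,\tau)=x+\tau u$ and $p=2$.

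Suppose this happens at no $a$. Being indefinite, $q_a$ has opposite signs on two adjacent chambers, so it vanishes on their common wall. It is therefore the product of some $\nabla w_i(a)\cdot d$ with a second linear form. The two forms are independent, again because $q_a$ is indefinite. The sign of $q_a$ changes across the kernel of the second form, so this kernel is some $\nabla w_j(a)^\perp$.

Thus (3) holds at each point for some pair $(i,j)$. For each pair, the set of such points is closed in $U_0$. One of these finitely many sets contains a nonempty open set $U$.

Fix $a\in U$, and take $u\in\nabla w_i(a)^\perp$ outside all the other hyperplanes. Extend $u$ to a smooth vector field tangent to the level sets of $w_i$. Let $\gamma$ be its flow, and put $R(\tau)=r_x(\gamma(x,\tau))$. By (3), $q_\gamma(\dot\gamma)=0$. Hence

$$R'=(\nabla f(\gamma)-\nabla f(x))\cdot\dot\gamma,\qquad R''=(\nabla f(\gamma)-\nabla f(x))\cdot\ddot\gamma.$$

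So $R(0)=R'(0)=R''(0)=0$ and $R'''(0)=\dot\gamma^TH\ddot\gamma$. Since $w_i$ is constant along $\gamma$, we have $\nabla w_i\cdot\ddot\gamma=-\dot\gamma^T\nabla^2w_i\,\dot\gamma$. At $x=a$, (3) now gives

$$R'''(0)=-\tfrac12h(a)\,(\nabla w_j(a)\cdot u)\;u^T\nabla^2w_i(a)\,u.$$

Suppose this is nonzero. Replacing $u$ by $-u$ if necessary, we may assume it is negative. The second inequality in (2) then holds with $p=3$ for $x$ near $a$.

Choose $d$ close to $u$, on the side of $\nabla w_i(a)^\perp$ where $q_a(d)>0$. If $\nabla w_k$ is parallel to $\nabla w_i$, then $w_k$ is constant along $\gamma$. For every other $k$, the numbers $\nabla w_k(a)\cdot u$ and $\nabla w_k(a)\cdot d$ have the same sign. So the first inequality in (2) holds too, and Lemma 3 applies.

Otherwise $u^T\nabla^2w_i(a)u=0$ for a dense set of $u\in\nabla w_i(a)^\perp$, and hence for all of them, at every $a\in U$. The level sets of $w_i$ then have vanishing second fundamental form, so they are locally hyperplanes. By (3), $f$ is affine on them. The same argument applies to $w_j$. □

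### 4.2. Doubly Ruled Graphs

A *split quadric* is a set $\{\lambda_1\lambda_4=\lambda_2\lambda_3\}\subset R^{n+1}$, where $\lambda_1,\dots,\lambda_4$ are linearly independent affine functions. One of them may be constant. The next proof adapts the classical argument that a doubly ruled surface is a quadric [10].

**LEMMA 5.** *In the last case of Lemma 4, the graph of $f$ lies on a split quadric.*

*Proof.* Restrict to a ball in $U$. Each component of a level set of $w_i$ or $w_j$ is then the full section of the ball by a hyperplane. Inside the ball choose a coordinate cube whose first two coordinates are $w_i$ and $w_j$. Let $L_s$ and $L'_t$ be the sections through this cube on which $w_i=s$ and $w_j=t$, respectively. Every $L_s$ meets every $L'_t$.

The graph over $L_s$ spans a flat of codimension two in $R^{n+1}$. Let $\mathcal A_s$ be the two-dimensional space of affine functions vanishing on that flat. Define $\mathcal B_t$ from $L'_t$ in the same way. The tangent hyperplane at a common point contains both flats, so $\mathcal A_s\cap\mathcal B_t\ne\{0\}$.

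Next, $\mathcal A_s\cap\mathcal A_{s'}=\{0\}$ for $s\ne s'$. Indeed, $L_s$ and $L_{s'}$ meet $L'_t$ in disjoint sections, which together affinely span $L'_t$. A function in $\mathcal A_s\cap\mathcal A_{s'}$ therefore vanishes on the graph over every $L'_t$, and so on an open piece of the graph. As $f$ is not affine there, the function is zero. Likewise $\mathcal B_t\cap\mathcal B_{t'}=\{0\}$ for $t\neq t'$.

Take three spaces $\mathcal A_1,\mathcal A_2,\mathcal A_3$ of the first family, and let $V=\mathcal A_1\oplus\mathcal A_2$. For every $t$,

$$\mathcal B_t=(\mathcal B_t\cap\mathcal A_1)\oplus(\mathcal B_t\cap\mathcal A_2)\subset V.\tag{4}$$

By symmetry, $\mathcal A_3\subset\mathcal B_t\oplus\mathcal B_{t'}=V$. Since $\mathcal A_3$ is complementary to both $\mathcal A_1$ and $\mathcal A_2$, we can choose bases

$$\mathcal A_1=\langle\lambda_1,\lambda_2\rangle,\quad\mathcal A_2=\langle\lambda_3,\lambda_4\rangle,\quad\mathcal A_3=\langle\lambda_1+\lambda_3,\lambda_2+\lambda_4\rangle .$$

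Each $\mathcal B_t$ contains a nonzero element $\alpha(\lambda_1+\lambda_3)+\alpha'(\lambda_2+\lambda_4)$. By (4), it contains both $\alpha\lambda_1+\alpha'\lambda_2$ and $\alpha\lambda_3+\alpha'\lambda_4$. Hence $\lambda_1\lambda_4=\lambda_2\lambda_3$ on the graph over $L'_t$. This holds over an open set, and so everywhere by analyticity. □

### 4.3. Finiteness

**LEMMA 6.** *Suppose that near each $a\in C$ we can write $r_a=h\,m\,m'$, where $h$ is continuous with $h(a)\ne0$ and $m,m'$ are affine. Suppose that near $a$ the signs of $m$ and $m'$ are those of $w_i-w_i(a)$ and $w_j-w_j(a)$, for some $i,j$. Then $f$ is finitely solvable with $w$.*

*Proof.* We verify the hypothesis of Lemma 1 for $Q=Q(a,\sigma,\delta)$. If $F(a)>v$, it follows from continuity. So let $F(a)=v$, and let $L=F-r_a$ be the tangent function of $F$ at $a$. First-order optimality gives $L\ge v$ on $D$.

After changing the signs of $m$, $m'$ and $h$ as needed, we may assume that $Q$ lies in the wedge $\Sigma=\{m\ge0,\ m'\ge0\}$ for small $\delta$. Then so does $\operatorname{conv}Q$. If $h(a)>0$, then $F\ge L$ on $Q$, and we are done.

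Let $h(a)<0$. The set $G=\{x\in D\cap\Sigma:L(x)=v\}$ is convex and contains $a$, and $r_a=F-v\ge0$ on it. Suppose neither $m$ nor $m'$ vanished identically on $G$. By convexity, $G$ would contain points arbitrarily near $a$ where both are positive, and there $r_a<0$. So one of them, say $m$, vanishes on $G$.

At every vertex of $D\cap\Sigma$ we now have $L>v$ or $m=0$. Hence $L-\kappa m\ge v$ on $D\cap\Sigma$ for some $\kappa>0$. For small $\delta$ we have $|hm'|\le\kappa$ on $Q$, so $L-\kappa m$ underestimates $F$ on $Q$. Thus $\beta(Q)\ge v$. □

**THEOREM 2.** *Let $f$ be analytic, with an indefinite Hessian at some point of $C$.*

*(a) If the graph of $f$ lies on a split quadric, then $f$ is finitely solvable with a branching system that has two auxiliary functions.*

*(b) Otherwise, for every branching system there is a regular instance with $N(\varepsilon)=\Omega(\log\log1/\varepsilon)$. In particular, this instance has no finite exact tree.*

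*(c) If the Hessian is indefinite and of rank at least three at some point, the bound in (b) improves to $\Omega(\log1/\varepsilon)$.*

*Proof.* Part (b) follows from Lemmas 3–5. For (c), take $U_0$ on which $H$ is indefinite of rank at least three. There (3) is impossible.

For (a), evaluate the $\lambda_i$ at $(x,f(x))$ and form the singular matrix

$$\Lambda(x)=\begin{pmatrix}\lambda_1&\lambda_2\\ \lambda_3&\lambda_4\end{pmatrix}.$$

We claim that $\Lambda(a)\ne0$ for all $a\in C$. Otherwise the four functions have a common zero, so their linear parts are independent. The derivative of $\Lambda$ at $a$ then has an image of dimension at least three. The second-order term of the identity $\det\Lambda=0$ shows that this image consists of singular matrices. This is impossible, because a nondegenerate quadratic form on $R^4$ vanishes on no three-dimensional subspace.

So $\Lambda$ has rank one. As $C$ is simply connected, there are analytic functions $\rho>0$, $\theta$ and $\varphi$ on $C$ with

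$$\Lambda=\rho\begin{pmatrix}\cos\theta\\ \sin\theta\end{pmatrix}\begin{pmatrix}\cos\varphi&\sin\varphi\end{pmatrix}.$$

Take $w=(x,\theta,\varphi)$, and fix $a\in C$. Multiplying $\Lambda$ on both sides by constant rotations, we may assume $\theta(a)=\varphi(a)=0$.

Along the graph, $\lambda_4=\rho\sin\theta\sin\varphi$ vanishes at $a$ together with its gradient. So the nonzero affine function $\lambda_4$ vanishes on the tangent hyperplane, and $\lambda_4(x,f(x))=\kappa r_a(x)$ with $\kappa\ne0$.

Choose constants $\alpha,\alpha'$ so that $m=\lambda_3-\alpha\lambda_4$ and $m'=\lambda_2-\alpha'\lambda_4$ do not involve the last coordinate of $R^{n+1}$. These are affine functions of $x$, and

$$m=\rho\sin\theta\,(\cos\varphi-\alpha\sin\varphi),\qquad m'=\rho\sin\varphi\,(\cos\theta-\alpha'\sin\theta).$$

Near $a$ they have the signs of $\theta$ and $\varphi$. Moreover $r_a=hmm'$, with $h$ continuous and $h(a)=1/(\kappa\rho(a))$. Lemma 6 applies. □

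Part (a) covers $x_1x_2$, $x_1^2-x_2^2$, $x_1/x_2$, $x_1x_2/x_3$ and $\sqrt{1+x_1^2-x_2^2}$ on any box where they are analytic. Part (b) covers $x_1^2x_2$, whose graph is an irreducible cubic. Part (c) covers $x_1x_2x_3$, $x_1x_2+x_3x_4$ and $x_1^2-x_2^2-x_3^2$.

## 5. Rectangular Partitions for Analytic Objectives

It remains to treat Hessians that are semidefinite at every point but may change sign. The geometry of the next lemma is close to Sacksteder's work on hypersurfaces of nonnegative curvature [14]. We give a direct proof. It uses the fact that a relatively compact semianalytic set has finitely many connected components [4].

**LEMMA 7.** *Let $f$ be analytic and neither convex nor concave on $C$, with $H$ semidefinite at every point. Then finitely many hyperplanes, disjoint in $\operatorname{int}C$, divide $C$ into pieces on which $f$ is convex or concave. Each hyperplane separates a convex piece from a concave piece, and $\nabla f$ is constant on its section of $C$.*

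*Proof.* We work in $\operatorname{int}C$. Let $\Omega_\pm=\{\pm\operatorname{tr}H>0\}$. The remaining set $Z$ is a proper analytic subset, so it is null and nowhere dense. By semidefiniteness, $H=0$ on $Z$.

Let $H_+$ equal $H$ on $\Omega_+$ and zero elsewhere. It is Lipschitz, since any segment leaving $\Omega_+$ meets $Z$. The identities $\partial_k(H_+)_{ij}=\partial_j(H_+)_{ik}$ hold off $Z$, and hence in the sense of distributions. By two applications of the Poincaré lemma, $H_+$ is the Hessian of a $C^2$ function $f_+$. This function is convex, and $f_-=f-f_+$ is concave.

Call a level set of $\nabla f_+$ with nonempty interior a *concave tile*. The concave tiles are convex, relatively closed and pairwise disjoint, and $f$ is concave on each. Every component of $\Omega_-$ lies in one. Conversely, the interior of a concave tile misses $\Omega_+$, so the tile meets, and hence contains, a component of $\Omega_-$. There are thus finitely many concave tiles.

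Define *convex tiles* from $\nabla f_-$ in the same way. The union of all tiles is relatively closed and dense, so it is $\operatorname{int}C$. Tiles of opposite types have disjoint interiors, since $H$ would vanish on a common open set.

Suppose a concave tile $S$ meets a convex tile $S'$, and let $\Pi$ be a hyperplane separating them. A point of $S\cap S'$ has a neighborhood that meets no other tile. In this neighborhood $S$ and $S'$ must coincide with the two half-spaces of $\Pi$. So $S\cap S'$ is open and closed in $\Pi\cap\operatorname{int}C$, and therefore equals it. Both $\nabla f_+$ and $\nabla f_-$ are constant on this set.

No point lies in three tiles, so distinct interfaces are disjoint. By connectedness, each component of the complement of the interfaces lies in one tile. □

**THEOREM 3.** *An analytic $f$ is finitely solvable with rectangular branching if and only if one of the following holds.*

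*(a) $f=h\,x_ix_j+{}$an affine function, with $i\ne j$ and $h$ constant.*

*(b) Finitely many hyperplanes orthogonal to one coordinate axis, possibly none, divide $C$ into slabs. On each slab $f$ is convex, or is concave and satisfies Condition 1.*

*If neither holds, some instance on a segment has no finite $0$-certificate. If in addition the Hessian is somewhere indefinite, some regular instance has $N(\varepsilon)=\Omega(\log1/\varepsilon)$.*

*Proof.* In case (a), $r_a=h(x_i-a_i)(x_j-a_j)$, and Lemma 6 applies unless $f$ is affine, which is trivial. In case (b), first split $C$ into the slabs. A convex slab has $\beta\ge v$ at once, and a concave slab is handled by Theorem 1.

For the converse, suppose first that $H$ is somewhere indefinite. By Lemma 4, either the logarithmic lower bound holds, or (3) holds with $w_i=x_i$ and $w_j=x_j$. In the latter case all second derivatives other than $\partial_i\partial_jf$ vanish on an open set, and hence identically. Then all third derivatives vanish too, and (a) follows.

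Now let $H$ be semidefinite everywhere, and assume that every instance on a segment has a finite $0$-certificate. If $f$ is convex, (b) holds. If $f$ is concave, (b) follows from Theorem 1. Otherwise, let $\Pi$ be one of the hyperplanes of Lemma 7, with normal $\nu$. The function $r=r_a$ is the same for all $a\in\Pi\cap\operatorname{int}C$. It vanishes on $\Pi\cap C$ and is nonpositive on the adjacent concave piece.

Suppose $\nu$ has two nonzero entries $\nu_i,\nu_j$. Put $d=\nu_je_i-\nu_ie_j$, which is parallel to $\Pi$. Replacing $d$ by $-d$ if necessary, assume that $d_ie_i$ points into the concave side.

Fix $a\in\Pi\cap\operatorname{int}C$, and minimize $r$ over a short segment from $a$ in direction $d$. The optimal value is zero. Some box $Q$ certifies a sequence of points $a+sd$ with $s\downarrow0$. For small fixed $t>0$ and much smaller $s$,

$$a+sd=\frac st\,(a+td_ie_i)+\Big(1-\frac st\Big)\Big(a+\frac{s}{1-s/t}\,d_je_j\Big),$$

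and both points on the right lie in $Q$. Hence

$$0\le\operatorname{env}_Qr(a+sd)\le\frac st\,r(a+td_ie_i)+O(s^2).$$

Letting $s\downarrow0$ gives $r(a+td_ie_i)\ge0$. This point lies in the concave piece, so $r(a+td_ie_i)=0$ for all small $t$. By analyticity, $r$ vanishes on the whole chord of $C$ through $a$ parallel to $e_i$. As $a$ varies, these chords fill an open set. So $f$ is affine, a contradiction.

Each $\Pi$ is therefore orthogonal to a coordinate axis. The hyperplanes are disjoint in $\operatorname{int}C$, so the axis is the same for all. Finally, a certificate for a segment within a concave slab remains one when its boxes are intersected with the slab. Theorem 1 then gives Condition 1 on that slab. □

**COROLLARY 1.** *A quadratic function is finitely solvable with rectangular branching if and only if it is convex, or is concave with a Hessian kernel spanned by coordinate vectors, or is a single bilinear term plus an affine function.*

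**EXAMPLE 2.** Case (b) contains more than convex, concave and separable functions. On $[-1,1]\times[1,2]$, the function $x_1^3/x_2$ has Hessian determinant $3x_1^4/x_2^4$. It is convex for $x_1\ge0$ and concave for $x_1\le0$. On the concave slab, every contact set is a point or a segment of the line $x_1=0$. By Proposition 1 and Theorem 3, the function is finitely solvable.

## 6. Discussion of Related Algorithms

**Extreme point methods.** Using small partition elements to identify an optimal vertex, as Step 2 of Algorithm 1 does, is in the spirit of [2, 11]. We do not claim that idea, nor the fact that smooth strictly concave programs can be solved finitely. The contribution of Theorem 1 is the exact class for which the envelope bound itself closes the gap.

**Branching on the incumbent.** The finiteness conditions in [15, Section 4] call for a cut through a global minimizer in each subproblem that contains one. A single incumbent need not provide this, which is why Step 2 does not use one.

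For example, minimize $-x^2$ with $C=[-1,1]$ and $D=[-1/5,1/5]$. Use the partitioning rule of [15, Section 2.5], without optional bound tightening. By symmetry, let the first incumbent be $1/5$; it is never replaced. The other minimizer lies at relative position $4/5$ in $[-1,0]$, or $2/3$ in $[-1,1/5]$, according to the first cut. All later cuts around it are midpoints. They never reach it, and its bound stays below $v$.

**Sharpness.** The logarithmic bounds are tight on the instances of Lemma 3. There $F-v$ grows quadratically on $D$, and the envelope error on a box of diameter $\Delta$ is $O(\Delta^2)$. Uniform bisection thus leaves $O(1)$ boxes open at each of $O(\log1/\varepsilon)$ levels, as in the cluster estimates of [7, 18]. We do not prove that the doubly logarithmic bound is attained.

**Methods outside the model.** Our lower bounds do not apply to relaxations that exploit $D$ in constructing the underestimator. Examples are products of constraints [16] and envelopes over the feasible polygon [9]. Nor do they apply to branching on optimality conditions [5], or to auxiliary functions chosen for the instance.

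## 7. Conclusions

For bounds valid on whole partition elements, the question of [15] has a precise answer over polytopes for concave and for analytic objectives. With rectangular partitions, finiteness extends from separable concave functions to the concave functions satisfying Condition 1. Among analytic functions, it extends only to slabwise combinations of these with convex functions, and to a single bilinear term. For analytic objectives with an indefinite Hessian, auxiliary functions add the split quadrics and nothing else.

Two cases remain unclassified: objectives that are neither concave nor analytic, and the effect of auxiliary functions on concave objectives and on those whose Hessian is everywhere semidefinite.

## References

1. F. A. Al-Khayyal and J. E. Falk. Jointly constrained biconvex programming. *Mathematics of Operations Research*, 8:273–286, 1983.
2. F. A. Al-Khayyal and H. D. Sherali. On finitely terminating branch-and-bound algorithms for some global optimization problems. *SIAM Journal on Optimization*, 10:1049–1057, 2000.
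3. H. P. Benson. A finite algorithm for concave minimization over a polyhedron. *Naval Research Logistics Quarterly*, 32:165–177, 1985.
4. E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.
5. S. Burer and D. Vandenbussche. A finite branch-and-bound algorithm for nonconvex quadratic programming via semidefinite relaxations. *Mathematical Programming*, 113:259–282, 2008.
6. S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559, 2023.
7. K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5:253–265, 1994.
8. J. E. Falk and R. M. Soland. An algorithm for separable nonconvex programming problems. *Management Science*, 15:550–569, 1969.
9. A. Göß, J. Krause, M. Kuchlbauer, and T. Kuen. On convex envelopes of bilinear terms over polygonal domains. arXiv:2610.39826, 2026.
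10. D. Hilbert and S. Cohn-Vossen. *Geometry and the Imagination*. Chelsea, New York, 1952.
11. M. Locatelli and N. V. Thoai. Finite exact branch-and-bound algorithms for concave minimization over polytopes. *Journal of Global Optimization*, 18:107–128, 2000.
12. G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10:147–175, 1976.
13. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, 1970.
14. R. Sacksteder. On hypersurfaces with no negative sectional curvatures. *American Journal of Mathematics*, 82:609–630, 1960.
15. J. P. Shectman and N. V. Sahinidis. A finite algorithm for global minimization of separable concave programs. *Journal of Global Optimization*, 12:1–36, 1998.
16. H. D. Sherali and C. H. Tuncbilek. A reformulation-convexification approach for solving nonconvex quadratic programming problems. *Journal of Global Optimization*, 7:1–31, 1995.
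17. R. M. Soland. Optimal facility location with concave costs. *Operations Research*, 22:373–382, 1974.
18. A. Wechsung, S. D. Schaber, and P. I. Barton. The cluster problem revisited. *Journal of Global Optimization*, 58:429–438, 2014.
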